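# The extended ω-subdivision for convex maximization: a counterexample and a short proof of a corrected convergence theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kuno's simplicial algorithm for convex maximization drops the simplex constraint from its linear relaxations and branches by the extended ω-subdivision rule, with a bisection at every $N$th level. In this paper, we show that its convergence and termination theorems are false as stated, for every $N \ge 1$. For $N \ge 2$, they fail for a strongly convex quadratic function on a tetrahedron. We then give a short proof of a corrected theorem, in which the bounding gap is divided by the sum $\theta$ of the positive barycentric coordinates of the relaxed solution. The same proof yields finite termination, for any positive tolerance, of two modified algorithms that intervene when $\theta$ exceeds a fixed threshold.

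**Key words:** Global optimization, convex maximization, simplicial algorithm, ω-subdivision, counterexample.

## 1 Introduction

A convex function can have many local maxima on a polytope, and a global one is commonly sought by branch-and-bound. The simplicial algorithm of Horst [2] covers the polytope with simplices and bounds the function on each by linear programming. Under the ω-subdivision rule, each simplex is split around the solution of its linear program. Convergence under this rule was established by Locatelli and Raber [9], and the proof was later simplified in [7, 8]. Rules that mix such splits with bisections had been analyzed earlier by Tuy [11, 12].

Kuno [6] proposed to solve every linear program over the whole polytope. The solution may then lie outside the current simplex, and the extended ω-subdivision rule derives a subdivision point from it. The main theorem of [6] asserts that the bounding gap has lower limit zero along every infinite nested sequence of simplices. Finite termination is deduced from this.

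The aim of this work was a simpler proof of that theorem. **No proof at full strength is possible, because the theorem is false.** We give an explicit instance on which the gap tends to infinity and the algorithm never stops. Zwart's examples against earlier global optimization algorithms [13] are a precedent, but we know of no previous counterexample to [6]. Our positive results accordingly have a weaker conclusion than in [6], or concern a modified algorithm. They rest on Jensen's inequality and a count of long edges. They need no limit simplex, no directional derivative and none of the lemmas of [6].

In Section 2, we state the algorithm and the two assertions in question. In Section 3, we disprove them and locate the error. In Section 4, we prove the corrected theorem, and in Section 5 we apply it to two safeguarded algorithms. Section 6 contains some closing remarks.

## 2 Convex maximization and the extended ω-subdivision

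The problem is to maximize a convex function $f$ over a nonempty polytope $D \subset \mathbb{R}^n$, given an $n$-simplex $S^1$ with

$$D \subset S^1 \subset \operatorname{int}(\operatorname{dom} f). \tag{1}$$

We use one standard consequence of (1), found in [10, Theorems 23.4 and 24.7]: $f$ has a subgradient at every point of $S^1$, all these subgradients have norm at most some constant $L$, and $f$ is $L$-Lipschitz on $S^1$.

Let $S = \operatorname{conv}\{\mathbf v_1,\dots,\mathbf v_{n+1}\} \subset S^1$ be an $n$-simplex, and let $g$ be the affine function equal to $f$ at its vertices. Since $g \ge f$ on $S$, each of the linear programs

$$\mathrm P(S):\ \max\{g(\mathbf x) \mid \mathbf x \in D\cap S\}, \qquad \mathrm P'(S):\ \max\{g(\mathbf x) \mid \mathbf x \in D\}$$

bounds $f$ from above on $D \cap S$. *Subdividing $S$ around* a point $\mathbf x=\sum_j \lambda_j\mathbf v_j \in S$ produces one child for each positive barycentric coordinate $\lambda_j$, by replacing $\mathbf v_j$ with $\mathbf x$. The children are $n$-simplices covering $S$. A *bisection* is a subdivision around the midpoint of a longest edge.

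For $\boldsymbol\omega\in D$ with barycentric coordinates $\mu_1,\dots,\mu_{n+1}$ relative to $S$, put

$$J_+=\{j \mid \mu_j>0\},\qquad \theta=\sum_{j\in J_+}\mu_j,\qquad \mathbf u=\frac1\theta\sum_{j\in J_+}\mu_j\mathbf v_j. \tag{2}$$

Then $\theta\ge1$ and $\mathbf u\in S$. If $\boldsymbol\omega\in S$, then $\theta=1$ and $\mathbf u=\boldsymbol\omega$.

### Outline of the algorithm

Fix an integer $N\ge1$. For a simplex $S^i$ at level $i$, let $g^i$ be its affine function, let $\boldsymbol\omega^i$ solve $\mathrm P'(S^i)$, and define $\theta^i$ and $\mathbf u^i$ by (2).

**Extended ω-subdivision rule.** Bisect $S^i$ if $N$ divides $i$, and otherwise subdivide it around $\mathbf u^i$. Any child may be taken as $S^{i+1}$.

The algorithm of [6] is recursive and starts at $S^1$, with a tolerance $\varepsilon>0$. At $S^i$, it solves $\mathrm P'(S^i)$ and updates $\alpha$, the largest value of $f$ among the solutions found so far. If $g^i(\boldsymbol\omega^i)-\alpha>\varepsilon$, it applies the rule and calls itself on every child.

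The following assertions are Theorems 4.3 and 5.1 of [6], respectively.

**(K1)** If the rule generates an infinite sequence $S^1\supset S^2\supset\cdots$ with $g^i(\boldsymbol\omega^i)>f(\boldsymbol\omega^i)$ for all $i$, then

$$\liminf_{i\to\infty}\left(g^i(\boldsymbol\omega^i)-f(\boldsymbol\omega^i)\right)=0. \tag{3}$$

**(K2)** For every $\varepsilon>0$, the algorithm stops after finitely many calls with an $\varepsilon$-optimal solution, that is, a point of $D$ whose value is at least $\max_D f-\varepsilon$.

## 3 Failure of convergence

To refute both assertions, it suffices to find a sequence generated by the rule and a number $\delta>0$ such that each $\boldsymbol\omega^i$ is unique, each bisected simplex has a unique longest edge, and

$$g^i(\boldsymbol\omega^i)-\max_D f>\delta,\qquad i=1,2,\dots. \tag{4}$$

Indeed, (4) contradicts (K1). Moreover, $\alpha\le\max_D f$ at all times. Hence, if $\varepsilon\le\delta$, the call on $S^i$ cannot finish without a call on $S^{i+1}$, in whatever order the children are visited. This contradicts (K2).

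### A quadratic instance for $N\ge2$

Let $n=3$ and $s=1/50$, and define

$$f(\mathbf x)=x_1^2+x_2^2+x_3^2-4x_3,\qquad D=\operatorname{conv}\{\mathbf 0,\mathbf w_0,\mathbf w_1,\mathbf w_2\},$$

$$\mathbf w_0=(0,0,4),\qquad \mathbf w_1=(s,-5s,0),\qquad \mathbf w_2=(-5s,s,0).$$

Evaluating $f$ at the vertices gives $\max_D f=26s^2=0.0104$. Let $S^1$ have the vertices

$$\mathbf v_1=(2,0,0),\quad \mathbf v_2=(0,1,0),\quad \mathbf v_3=(-2,-1,12),\quad \mathbf v_4=(0,0,-2).$$

To check (1), note that $\mathbf w_0=(\mathbf v_1+\mathbf v_2+\mathbf v_3)/3$. The other three vertices of $D$ satisfy

$$x_3=0,\qquad x_1+2x_2\le2,\qquad x_1-16x_2\le2,\qquad x_2-4x_1\le1,$$

and these conditions describe the triangle with vertices $\mathbf v_1$, $\mathbf v_2$ and $(\mathbf v_3+6\mathbf v_4)/7$.

In the sequence below, the bisections shorten an edge on the $x_3$-axis. The other steps move the two remaining vertices toward that edge much faster, so that $g^i$ becomes ever steeper.

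**Theorem 3.1** *For this instance and every $N\ge2$, the rule generates a sequence satisfying (4) with $\delta=0.06$, along which $g^i(\boldsymbol\omega^i)-f(\boldsymbol\omega^i)\to\infty$. Each $\boldsymbol\omega^i$ is unique, and each bisected simplex has a unique longest edge. Hence (K1) and (K2) are false for every $N\ge2$.*

*Proof.* The values of $f$ at $\mathbf v_1,\dots,\mathbf v_4$ are $4,1,101,12$, so

$$9g^1(\mathbf x)=178-71x_1-169x_2+35x_3.$$

The right side equals $318$ at $\mathbf w_0$ and is below $200$ at the other vertices of $D$. Thus $\mathbf u^1=\boldsymbol\omega^1=\mathbf w_0$, and (4) holds for $i=1$. For positive $p,q,a,b$, write

$$T(p,q,a,b)=\operatorname{conv}\{(p,0,0),\,(0,q,0),\,(0,0,a),\,(0,0,-b)\}.$$

Since $N\ge2$, the simplex $S^1$ is subdivided around $\mathbf w_0$. Replacing $\mathbf v_3$ gives $S^2=T(2,1,4,2)$.

For $i\ge2$, let $l$ count the multiples of $N$ in $\{2,\dots,i-1\}$, let $k$ count its other elements, and put $c=2^{1-l}$. We show by induction that the children can be chosen so that $S^i=T(p,q,a,b)$ with

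$$\{a,b\}=\{c,2c\},\qquad p\ne q,\qquad \min\{p,q\}\le5^{-k},\qquad \max\{p,q\}\le2^{1-k}. \tag{5}$$

This holds for $i=2$. Suppose it holds for some $i$. No two consecutive integers are multiples of $N$, so $l\le k+1$ and $2^{-k}\le c\le2$. Exchanging $x_1$ and $x_2$ preserves $f$ and $D$, so we may assume $q<p$. Then $q\le c$ and $p\le2c$.

*Bounding.* Let $\varphi(t)=ab/t-t$. Evaluation at the four vertices of $S^i$ confirms that

$$g^i(\mathbf x)=ab-\varphi(p)x_1-\varphi(q)x_2+(a-b-4)x_3.$$

We have $\varphi(q)>\varphi(p)$ and $\varphi(q)=2c^2/q-q\ge c^2/q\ge(5/4)^k$. Therefore

$$\begin{aligned}
g^i(\mathbf w_0)&=(a-4)(b+4)\le0<ab=g^i(\mathbf 0),\\
g^i(\mathbf w_1)-g^i(\mathbf w_2)&=6s\,(\varphi(q)-\varphi(p))>0,\\
g^i(\mathbf w_1)-g^i(\mathbf 0)&=5s\,\varphi(q)-s\,\varphi(p)>4s\,(5/4)^k.
\end{aligned}$$

Hence $\boldsymbol\omega^i=\mathbf w_1$ is the unique solution of $\mathrm P'(S^i)$, and

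$$g^i(\boldsymbol\omega^i)-\max_D f>0.08\,(5/4)^k-0.0104>0.06. \tag{6}$$

*Branching when $N$ does not divide $i$.* Put $m=1-s/p+5s/q$, which is positive. The barycentric coordinates of $\mathbf w_1$ are

$$\frac sp,\qquad -\frac{5s}q,\qquad \frac{mb}{a+b},\qquad \frac{ma}{a+b}.$$

Only the second is negative. Thus $\theta^i=1+5s/q$ and $\theta^i\mathbf u^i=(s,0,0)$, which gives

$$\mathbf u^i=(p',0,0),\qquad p'=\frac{sq}{q+5s}<\frac q5.$$

The child $T(p',q,a,b)$ satisfies (5) with $k+1$ in place of $k$.

*Branching when $N$ divides $i$.* The edge on the $x_3$-axis has length $3c$, and the other five have length at most $\sqrt8\,c$. So the former is the unique longest edge. Its midpoint lies at distance $c/2$ from $\mathbf 0$, on the same side as the endpoint at distance $2c$. Replacing that endpoint gives a child satisfying (5) with $c/2$ in place of $c$.

This completes the induction. Since $k\to\infty$ as $i\to\infty$, the theorem follows from (6). $\square$

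For the value $N=50$ used in the experiments of [6], the first four bounds $g^i(\boldsymbol\omega^i)$ are approximately $35.3$, $8.7$, $51.9$ and $259.2$.

The error in [6] lies in Case 2 of the proof of (K1). There $\mathbf y$ is formed from the negative coordinates $\mu_j$ as $\mathbf u$ is from the positive ones, and the two points have a common limit. The last display of that proof equates the limits of

$$\frac{g(\mathbf u)-g(\mathbf y)}{\|\mathbf u-\mathbf y\|}\qquad\text{and}\qquad\frac{f(\mathbf u)-f(\mathbf y)}{\|\mathbf u-\mathbf y\|}.$$

The numerators differ by a quantity tending to zero, but the denominator tends to zero as well. In our instance, $\mathbf y=(0,q,0)$ and $\mathbf u=(p',0,0)$ up to symmetry. The second quotient tends to $0$. The first equals $(g(\boldsymbol\omega)-g(\mathbf y))/\|\boldsymbol\omega-\mathbf y\|$ and tends to infinity.

That interpolants can have poor gradients on degenerating simplices is familiar from finite element theory; see, e.g., [5]. Bisection alone was recently shown to produce degenerating tetrahedra [1, 4]. Our construction does not use those results.

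### A planar instance for $N=1$

**Proposition 3.2** *Assertions (K1) and (K2) are also false for $N=1$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, put $\zeta=(-1+\sqrt{-1})/2$, and let

$$f(\mathbf x)=|x_2|,\qquad D=[-\tfrac14,\tfrac14]\times\{0\},\qquad S^i=\operatorname{conv}\{\zeta^{i-1},\zeta^i,\zeta^{i+1}\}.$$

Since $(\zeta+\zeta^2)/2=-1/4$, we have $D\subset S^1$. In particular, $\mathbf 0$ belongs to every $S^i=\zeta^{i-1}S^1$. The triangle $S^1$ is right isosceles, and its hypotenuse $[1,\zeta]$ has midpoint $\zeta^3$. Hence $S^{i+1}$ is a child of $S^i$ under bisection of its unique longest edge.

Let $\gamma_i$ be the coefficient of $x_1$ in $g^i$. The second coordinates of $\zeta^0,\dots,\zeta^5$ are $0,\frac12,-\frac12,\frac14,0,-\frac18$. Any three consecutive ones are distinct and include both signs, so no affine function of $x_2$ agrees with $|x_2|$ at all three. Thus $\gamma_1,\dots,\gamma_4\ne0$.

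From $\zeta^4=-1/4$ we obtain $g^{i+4}(\mathbf x)=g^i(-4\mathbf x)/4$, and so $\gamma_{i+4}=-\gamma_i$. Therefore every $\boldsymbol\omega^i$ is unique. As $g^i(\mathbf 0)\ge f(\mathbf 0)=0=\max_D f$, we have

$$g^i(\boldsymbol\omega^i)-\max_D f\ge\tfrac14\min\{|\gamma_1|,\dots,|\gamma_4|\}>0,$$

which gives (4) for a suitable $\delta$. $\square$

## 4 A corrected convergence theorem

We return to a general instance satisfying (1). For a point $\mathbf x\in S$ with barycentric coordinates $\lambda_j$, define

$$\sigma(\mathbf x,S)=\Big(\sum_j\lambda_j\|\mathbf v_j-\mathbf x\|^2\Big)^{1/2}.$$

This is at most $\operatorname{diam}S$, and it equals $\frac12\operatorname{diam}S$ at the midpoint of a longest edge. Hence

$$\sigma(\mathbf u,S)\le2\sigma(\mathbf x,S)\quad\text{if $\mathbf x=\mathbf u$ or $\mathbf x$ is the midpoint of a longest edge.} \tag{7}$$

The first lemma bounds the gap in terms of $\sigma$. Its convexity step appears in substance in Case 1 of Kuno's proof.

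**Lemma 4.1** *For any $\boldsymbol\omega\in D$, with $\theta$ and $\mathbf u$ given by (2),*

$$g(\boldsymbol\omega)-f(\boldsymbol\omega)\le L\,\theta\,\sigma(\mathbf u,S).$$

*Proof.* We have $\theta\mathbf u=\boldsymbol\omega+\sum_{j\notin J_+}|\mu_j|\mathbf v_j$, and the coefficients on the right sum to $\theta$. The function $g-f$ is concave on $S^1$ and vanishes at each $\mathbf v_j$. Jensen's inequality therefore gives

$$g(\boldsymbol\omega)-f(\boldsymbol\omega)\le\theta\,(g(\mathbf u)-f(\mathbf u)).$$

If $\lambda_j$ are the barycentric coordinates of $\mathbf u$, the Lipschitz bound and the Cauchy–Schwarz inequality give

$$g(\mathbf u)-f(\mathbf u)=\sum_j\lambda_j\,(f(\mathbf v_j)-f(\mathbf u))\le L\sum_j\lambda_j\|\mathbf v_j-\mathbf u\|\le L\,\sigma(\mathbf u,S).\qquad\square$$

The second lemma replaces the subdivision theorem that [6] quotes from [12]. The idea of eliminating long edges comes from the classical analyses of bisection and of hybrid rules [3, 11, 12]. With $\sigma$, a single identity covers both kinds of step.

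**Lemma 4.2** *For each $i$, let $S^{i+1}$ be a child of $S^i$ in the subdivision around a point $\mathbf x^i\in S^i$. If infinitely many of these subdivisions are bisections, then $\liminf_{i\to\infty}\sigma(\mathbf x^i,S^i)=0$.*

*Proof.* The diameters $d_i$ of the $S^i$ are nonincreasing, with some limit $d$. Suppose that $\sigma(\mathbf x^i,S^i)\ge\eta>0$ for all large $i$. Write $\mathbf x^i=\sum_j\lambda_j\mathbf v_j$ in the vertices of $S^i$. For all sufficiently large $i$ and all $\mathbf y\in S^i$, the usual variance identity gives

$$\|\mathbf x^i-\mathbf y\|^2=\sum_j\lambda_j\|\mathbf v_j-\mathbf y\|^2-\sigma(\mathbf x^i,S^i)^2\le d_i^2-\eta^2<d^2.$$

So from some level on, no step creates an edge of length at least $d$. Each bisection removes such an edge, because $d_i\ge d$. A simplex has finitely many edges, so there can be only finitely many bisections, a contradiction. $\square$

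**Theorem 4.3** *Under the hypotheses of (K1), for every $N\ge1$,*

$$\liminf_{i\to\infty}\frac{g^i(\boldsymbol\omega^i)-f(\boldsymbol\omega^i)}{\theta^i}=0.$$

*In particular, (3) holds whenever $\{\theta^i\}$ is bounded.*

*Proof.* Let $\mathbf x^i$ be the point around which $S^i$ is subdivided. The quotient is positive, and by Lemma 4.1 and (7) it is at most $2L\,\sigma(\mathbf x^i,S^i)$. Apply Lemma 4.2. $\square$

## 5 Simplicial algorithm with a safeguard

Theorem 4.3 suggests fixing a threshold $\Theta\ge1$ and intervening when $\theta>\Theta$. We give two ways of doing so. Variant A falls back on the classical relaxation $\mathrm P(S)$. Variant B falls back on bisection, in the spirit of Tuy's hybrid rules [11], and uses a subgradient bound at each bisection. In variant B every linear program has the feasible set $D$, which was the purpose of the modification in [6].

The algorithm sets $\alpha\leftarrow-\infty$, calls `safe_omega(1, S¹)` and returns $\mathbf x^\varepsilon$.

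```
procedure safe_omega(i, S)
    let ω solve P′(S);  β ← g(ω);  compute θ and u by (2);
    bisect ← (N divides i);
    if variant A and θ > Θ then
        if D ∩ S = ∅ then return;
        let ω solve P(S);  β ← g(ω);  θ ← 1;  u ← ω;
    end if
    if variant B and (θ > Θ or bisect) then
        choose a subgradient ξ of f at the vertex v₁ of S;
        let ω maximize ξ·x over D;
        β ← ξ·ω + max_j ( f(v_j) − ξ·v_j );  bisect ← true;
    end if
    if f(ω) > α then α ← f(ω);  x^ε ← ω;  end if
    if β − α > ε then
        if bisect then bisect S, else subdivide S around u;
        for each child S′ of S, call safe_omega(i + 1, S′);
    end if
end.
```

Let $\beta^i$ and $\boldsymbol\omega^i$ now denote the final values of $\beta$ and $\boldsymbol\omega$ in the call on $S^i$. In variant A, we have $\beta^i=g^i(\boldsymbol\omega^i)$, so the conclusion of (i) below has exactly the form (3).

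**Theorem 5.1** *Assume (1), and let $N\ge1$ and $1\le\Theta<\infty$. Both variants have the following properties.*

*(i) Along any infinite nested sequence generated by their subdivisions with $\beta^i>f(\boldsymbol\omega^i)$ for all $i$, we have $\liminf_{i\to\infty}(\beta^i-f(\boldsymbol\omega^i))=0$.*

*(ii) If $\varepsilon>0$, the algorithm stops after finitely many calls with an $\varepsilon$-optimal solution.*

*Proof.* (i) Let $S$ be subdivided around $\mathbf x$. Unless the subgradient bound is used, we have $\beta=g(\boldsymbol\omega)$ and $\theta\le\Theta$. Lemma 4.1 and (7) then give $\beta-f(\boldsymbol\omega)\le2L\Theta\,\sigma(\mathbf x,S)$. If the subgradient bound is used, then $S$ is bisected, and $f(\boldsymbol\omega)\ge f(\mathbf v_1)+\boldsymbol\xi\cdot(\boldsymbol\omega-\mathbf v_1)$ yields

$$\beta-f(\boldsymbol\omega)\le\max_j\big(f(\mathbf v_j)-f(\mathbf v_1)-\boldsymbol\xi\cdot(\mathbf v_j-\mathbf v_1)\big)\le2L\operatorname{diam}S=4L\,\sigma(\mathbf x,S).$$

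Every $N$th step is a bisection, so Lemma 4.2 proves (i).

(ii) Each call has at most $n+1$ children. If there were infinitely many calls, König's lemma would give an infinite nested sequence with $\beta^i-f(\boldsymbol\omega^i)>\varepsilon$ for all $i$, since $\alpha\ge f(\boldsymbol\omega^i)$ when $S^i$ is tested. This contradicts (i).

In every call that reaches the test, $\beta$ bounds $f$ from above on $D\cap S$. For the subgradient bound, this holds because the convex function $f(\mathbf x)-\boldsymbol\xi\cdot\mathbf x$ attains its maximum over $S$ at a vertex. On termination, the simplices that were not subdivided cover $S^1$. Each of them either misses $D$ or has $\beta\le\alpha+\varepsilon$. Hence $\max_D f\le f(\mathbf x^\varepsilon)+\varepsilon$. $\square$

## 6 Concluding remarks

Dropping the simplex constraint means evaluating an affine interpolant outside its simplex, where it can exceed $f$ by an arbitrarily large amount even as the simplex shrinks to a point. We have shown that this can happen under the extended ω-subdivision rule, and that (K1) and (K2) fail for every $N$. The bounds in [6] are nevertheless valid, so any run of that algorithm which terminates does return an $\varepsilon$-optimal solution.

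For the original rule, the convergence statement holds after division by $\theta^i$. With either safeguard, the undivided statement and finite termination hold for every instance satisfying (1). We have not tested the safeguards numerically, and a good practical choice of $\Theta$ remains to be determined.
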